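# How Many Windows Determine a Drifting Data Stream?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stream learning algorithms see their data through time windows. Hinder, Vaquet, Komnick, and Hammer showed that, under concept drift, the distributions on all windows determine the underlying distribution process. They also reconstructed processes numerically from about two intervals per time point. In this work, we determine how few windows their uniqueness theorem can use. If there are $N$ time points and each window is a union of at most $k$ intervals, then the least number of windows that identifies every drifting process is
$$(1+o(1))\max\{3N,\;N^2/(2k)\},$$
uniformly in $k$. If the windows are intervals, not one of the $N(N+1)/2$ can be omitted. If they are arbitrary, the threshold is three windows per time point. The obstruction below three is topological, and above three a random construction gives stable reconstruction.

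## 1 Introduction

The distribution generating a data stream often changes over time, which is called *concept drift*. Formal models usually assign a distribution to each time point, while algorithms work with samples pooled over windows. Hinder et al. [7] connect the two views. By their Theorem 1, the window distributions of a drifting process determine both the distribution at each time point and the distribution of time itself.

That theorem uses every window, so $2^N-1$ of them on $N$ time points. The experiments in [7, Section 5.1] need far fewer. They use random intervals, call the number of windows per time point the *rank*, and report excellent reconstruction from rank 2 onwards. This raises the question of whether uniqueness can be guaranteed at bounded rank.

We answer this question, including the leading constant, for every bound on the number of intervals in a window. Intervals require rank exactly $(N+1)/2$. Bounded rank requires windows made of linearly many intervals. The optimal rank decreases like $N/(2k)$ until $k=N/6$ and then stays at 3. In particular, for large $N$ no family of rank 2 identifies all drifting processes.

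Section 2 fixes the setup and reviews earlier work. Section 3 gives an algebraic criterion (3.1), the lower bounds (3.2), and matching constructions (3.3). We then turn to computation (Section 4) and an explicit example (Section 5), and conclude in Section 6. The proofs are in Section 7.

## 2 Preliminary Notes: Windows and Reconstruction

As in the reconstruction problem of [7, Section 4], time is a finite set $\mathcal T=\{1,\dots,N\}$, with $N\ge2$. The data space $\mathcal X$ is any standard Borel space with at least two points.

**Definition 1 (Distribution Process, Window Distribution [7]).** A *process* $(\mathcal D_t,P_T)$ consists of distributions $\mathcal D_1,\dots,\mathcal D_N$ on $\mathcal X$ and a distribution $P_T$ of full support on $\mathcal T$. It has *drift* if the $\mathcal D_t$ are not all equal. A *window* is a nonempty set $W\subseteq\mathcal T$, and its distribution is
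$$\mathcal D_W=\frac1{P_T(W)}\sum_{t\in W}P_T(t)\,\mathcal D_t.$$

We call $0,\dots,N$ the *cuts*. Two cuts $u<v$ bound the interval $(u,v]=\{u+1,\dots,v\}$. A cut $u$ is an *endpoint* of $W$ if exactly one of $u,u+1$ lies in $W$. Every set of $2k$ cuts is the endpoint set of a unique window, which is a union of $k$ intervals.

Recovering weights from weighted averages over all subsets is also studied in decision theory [5]. The dependence of observed drift on the choice of windows is discussed in [4].

For intervals, reconstruction is a *parallel redrawing* problem. If $\mathcal X$ is finite, the cumulative joint distributions at the cuts are points in $\mathbb R^{\mathcal X}$, and an interval reveals the direction between two of them. Rigidity theory [15, 16] therefore shows that $2N-1$ suitable intervals identify a *generic* process. This agrees with the experiments in [7]. The theorem in [7], however, concerns *every* drifting process, and so do our results.

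The closest results of this uniform kind concern phase retrieval [6, 14] and bilinear inverse problems [9]. For complex bilinear problems, the optimal number of measurements is about twice the number of parameters [9]. For binary data that rule would suggest $4N$ windows. The upper bounds in those works use generic real or complex measurements and do not apply to windows. For windows, we know of no earlier bound beyond parameter counting from below and the quadratic bound from above.

## 3 The Window Complexity of Drift

### 3.1 A Formal Criterion for Identification

**Definition 2 (Identifying Family, Window Complexity).** A family $\mathcal W$ of windows is *identifying* if any two drifting processes with the same $\mathcal D_W$ for all $W\in\mathcal W$ are equal. We write $n_k(N)$ for the least size of an identifying family whose windows are unions of at most $k$ intervals.

We regard $a\in\mathbb R^N$ as the linear form $x\mapsto\sum_ta_tx_t$, and we evaluate forms at a window through its indicator vector. Thus $a(W)=\sum_{t\in W}a_t$. Call a quadratic form *admissible* if it can be written as
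$$Q=ay-pz,\qquad a,y,z,p\in\mathbb R^N,\quad p_t>0\text{ for all }t.$$

**Proposition 1.** *A family is identifying if and only if the zero polynomial is the only admissible form that vanishes on all its windows.*

In particular, $n_k(N)$ does not depend on $\mathcal X$.

### 3.2 Two Lower Bounds

The first obstruction is local in time.

**Proposition 2.** *In an identifying family, every cut is an endpoint of at least $N$ windows. Hence $n_k(N)\ge N(N+1)/(2k)$. Equality holds for $k=1$.*

The second applies to windows of any shape.

**Proposition 3.** *Every identifying family has at least $3N-6\lceil\log_2N\rceil$ windows.*

The proof turns an identifying family into a nonsingular symmetric bilinear map. From there it follows Hopf's route to an embedding of projective space [8]. Such embeddings were used for measurement bounds in [6, 14].

### 3.3 Matching Constructions

For fixed $k$, almost all intervals can be merged in groups of $k$ without losing information.

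**Proposition 4.** *For fixed $k$ we have $n_k(N)\le(1+o(1))N^2/(2k)$.*

For $k$ proportional to $N$ we use random windows. Most of them switch on and off at a rate $\phi$.

**Proposition 5.** *Let $0<\phi\le1/3$ and $\varepsilon>0$. There is $c>0$ such that, for all large $N$, some identifying family $W_1,\dots,W_n$ has the following properties.*

1. *It has $n\le(1/\phi+\varepsilon)N$ windows, each a union of at most $(\phi/2+\varepsilon)N$ intervals.*
2. *For any two processes and any event $A$,*
$$\frac1N\sum_{i=1}^n|\mathcal D_{W_i}(A)-\mathcal D'_{W_i}(A)|\ \ge\ c\,\Delta_A\,\|P_T-P'_T\|_2,$$
*where $\Delta_A^2=\sum_tP_T(t)^2\big(\mathcal D_t(A)-\mathcal D_{\mathcal T}(A)\big)^2$ measures the drift.*

An admissible form involves four vectors, yet rank $3+\varepsilon$ suffices. The saving comes from positivity. At any fixed Euclidean resolution, probability vectors have subexponential covering numbers, so $p$ is asymptotically free in a union bound.

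Gluing copies of this construction covers the remaining values of $k$ and gives our main result.

**Theorem 1.** *For all $N\ge2$ and $k\ge1$,*
$$n_k(N)\ \ge\ \max\Big\{3N-6\lceil\log_2N\rceil,\ \frac{N(N+1)}{2k}\Big\}.$$
*Conversely, for every $\varepsilon>0$ there is $N_0$ such that, for all $N\ge N_0$ and all $k\ge1$,*
$$n_k(N)\ \le\ (1+\varepsilon)\max\Big\{3N,\ \frac{N^2}{2k}\Big\}.$$

## 4 An Algorithmic Consequence

The algorithm in [7] alternates between estimating $P_T$ and $\mathcal D_t$. As is usual for parallel redrawings, the problem becomes linear in the joint probabilities $X_{tj}=P_T(t)\mathcal D_t(\{j\})$.

**Corollary 1.** *Let $\mathcal X$ be finite, let $\mathcal W$ be identifying, and let the $\mathcal D_W$ come from a drifting process. Then its joint distribution is the only real solution of*
$$\sum_{t,j}X_{tj}=1,\qquad \sum_{t\in W}X_{tj}=\mathcal D_W(\{j\})\sum_{t\in W}\sum_lX_{tl}\quad(W\in\mathcal W,\ j\in\mathcal X).\tag{1}$$

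Thus Gaussian elimination reconstructs the process from the optimal number of windows.

## 5 An Example with Few Intervals

The ambiguity left by intervals can be large, even when the $\mathcal D_t$ are known. Let $N$ be even, take any family of at most $\rho N$ intervals, and let $1\le s\le N/2$. By averaging, some set $S$ of $s$ odd cuts contains an endpoint of at most $4\rho s$ of the intervals.

Let $\mathcal D_t$ be Bernoulli with parameter $f_t$, where $f_u=1$ and $f_{u+1}=0$ for $u\in S$, and $f_t=1/2$ elsewhere. Let $P_T$ be uniform. Mark the following cuts:

- $0$ and $N$;
- $u-1$, $u$, and $u+1$ for each $u\in S$;
- the other endpoint of each interval of the family that has an endpoint in $S$.

At most $R=2+(3+4\rho)s$ cuts are marked. Let $P'_T$ be any distribution of full support whose distribution function agrees with that of $P_T$ at the marked cuts.

Under both time distributions, the weighted sum of $f_t-1/2$ over $(u,v]$ equals $(\mathbf 1[v\in S]-\mathbf 1[u\in S])/(2N)$. If this is nonzero for an interval of the family, both its endpoints are marked, so its two masses agree. Hence $(\mathcal D_t,P_T)$ and $(\mathcal D_t,P'_T)$ have the same distribution on every window of the family.

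Between consecutive marked cuts, $P'_T$ may put almost all the mass on one point. Its total variation distance from $P_T$ then exceeds $1-R/N$. Taking $N=1000$ and $s=10$, every family of 2000 intervals confuses two drifting processes whose time distributions are more than $0.88$ apart.

## 6 Concluding Remarks and Future Work

We determined, to first order, the number of windows needed for the uniqueness theorem of [7] on a finite time domain. Intervals of bounded rank suffice for generic processes. A guarantee for all drifting processes needs either many more windows or highly fragmented ones.

Our windows are chosen before the data are seen. The constructions are probabilistic, and the compactness argument below gives no explicit $N_0$ or $c$. Explicit families of rank $3+o(1)$, and the second-order term in Theorem 1, remain open.

## 7 Proofs

### 7.1 Proof of Proposition 1 and Corollary 1

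Assume the criterion holds. Take a drifting process, put $p=P_T$, and for each event $A$ put $a^A_t=p_t\mathcal D_t(A)$. Suppose that vectors $y$ and $z^A$ satisfy $y(\mathcal T)=1$ and $z^A(W)=\mathcal D_W(A)y(W)$ for all $A$ and all $W\in\mathcal W$. A second process with the same window distributions gives such vectors, and so does any solution of (1).

Each form $a^Ay-pz^A$ vanishes on $\mathcal W$ and is therefore zero. By drift, some $a^A$ is not a multiple of $p$. Unique factorization makes $y$ a multiple of $p$, so $y=p$. Then $z^A=a^A$ for every $A$. This proves that $\mathcal W$ is identifying and that (1) has a unique solution.

Conversely, let a nonzero admissible form $Q=ay-pz$ vanish on $\mathcal W$. We make three changes that preserve $Q$.

- Rescale $p$ and $z$ so that $p(\mathcal T)=1$.
- If $a=\lambda p$, replace $(a,y,z)$ by $(e_1,0,z-\lambda y)$. Now $a$ is not a multiple of $p$.
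- With $\mu=y(\mathcal T)$, replace $(y,z)$ by $(y-\mu p,z-\mu a)$. Now $y(\mathcal T)=0$.

For small $\eta>0$ put
$$p'=p+\eta y,\qquad b=\tfrac12p+\eta a,\qquad b'=\tfrac12p'+\eta a+\eta^2z.$$
Then $bp'-pb'=\eta^2Q$. On two points of $\mathcal X$, consider the Bernoulli processes with time distributions $p,p'$ and parameters $b_t/p_t$, $b'_t/p'_t$. Both parameters equal $\frac12+\eta a_t/p_t+O(\eta^2)$, so both processes are well defined and have drift. They agree on $\mathcal W$ because $Q$ vanishes there, and they differ because $Q\ne0$. ∎

### 7.2 Proof of Propositions 2 and 3

For a vector $\sigma$ indexed by the cuts with $\sum_u\sigma_u=0$, put $x(\sigma)=\sum_u\sigma_u\mathbf 1_{(0,u]}$. Every vector in $\mathbb R^N$ has this form. Write $Q(u,v)$ for the value of a quadratic form $Q$ on the interval between $u$ and $v$. Expanding $Q(\mathbf 1_{(0,v]}-\mathbf 1_{(0,u]})$ bilinearly gives
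$$Q(x(\sigma))=-\sum_{u<v}\sigma_u\sigma_v\,Q(u,v).\tag{2}$$

*Proof of Proposition 2.* Fix a cut $u$ and let $a(x)=x_u-x_{u+1}$, where $x_0=x_{N+1}=0$. This nonzero form vanishes on every window that does not have $u$ as an endpoint. If fewer than $N$ windows of the family have that endpoint, some $y\ne0$ vanishes on all of them. The admissible form $ay$ then contradicts Proposition 1.

There are $N+1$ cuts and at most $2k$ endpoints per window, which gives the bound. By (2), a quadratic form that vanishes on all intervals is zero. So the $N(N+1)/2$ intervals are identifying. ∎

*Proof of Proposition 3.* Let $\mathcal W$ be identifying, with $n$ windows. For $N\le9$ the claimed bound is at most $N$ and follows from Proposition 2. Let $N\ge10$ and $p=(1,\dots,1)$.

By Proposition 1, the space $Z=\{(p(W)z(W))_{W\in\mathcal W}:z\in\mathbb R^N\}$ has dimension $N$. Define the symmetric bilinear map
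$$\beta:(\mathbb R^N/\mathbb Rp)^2\to\mathbb R^n/Z,\qquad\beta(a,y)=(a(W)y(W))_{W\in\mathcal W}.$$
If $\beta(a,y)=0$, then Proposition 1 gives $ay=pz$ for some $z$. Hence $a$ or $y$ is a multiple of $p$. In other words, $\beta$ is nonsingular.

Consider the smooth map $\mathbb{RP}^{N-2}\to S^{n-N-1}$ that sends $[a]$ to $\beta(a,a)/|\beta(a,a)|$. It is injective, because $\beta(a,a)=\lambda^2\beta(y,y)$ implies $\beta(a-\lambda y,a+\lambda y)=0$. It is an immersion, because $2\beta(a,h)=\mu\beta(a,a)$ implies $2h=\mu a$. It is not onto, since $\mathbb{RP}^{N-2}$ is not homeomorphic to a sphere. Thus $\mathbb{RP}^{N-2}$ immerses in $\mathbb R^{n-N-1}$.

Davis [3] proved that, for $m\ge1$, the space $\mathbb{RP}^{2(m+\alpha(m)-1)}$ does not immerse in $\mathbb R^{4m-2\alpha(m)}$. Here $\alpha(m)$ is the number of ones in the binary expansion of $m$. Take $\ell=\lceil\log_2N\rceil$ and $m=\lfloor N/2\rfloor-\ell\ge1$. Then $\alpha(m)\le\ell$ and $2(m+\alpha(m)-1)\le N-2$. Therefore
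$$n-N-1\ \ge\ 4m-2\ell+1\ \ge\ 2N-1-6\ell.\qquad∎$$

### 7.3 Proof of Proposition 4

The following lemma rules out cancellation when intervals are merged.

**Lemma 1.** *Let $\{u_j,v_j\}$, $1\le j\le m$, be disjoint pairs of cuts, with $m\ge4$. Suppose that an admissible form $Q$ vanishes on every interval between cuts from two different pairs. Then at most one $Q(u_j,v_j)$ is nonzero.*

*Proof.* Suppose two are nonzero. Keep four pairs that include these two, and number them $1,\dots,4$. Let $E$ be the space of vectors $\sigma$ of sum zero supported on these eight cuts. By (2), on $E$ we have
$$Q(x(\sigma))=-\sum_{j=1}^4Q(u_j,v_j)\,\sigma_{u_j}\sigma_{v_j}.$$
If all four coefficients are nonzero, this is a form of rank 8 restricted to a hyperplane, so its rank is at least 6. But $ay-pz$ has rank at most 4.

We may therefore assume $Q(u_4,v_4)=0$. The six coordinates of the other pairs are linearly independent on $E$, so the rank is at least 4. The form is unchanged by adding multiples of $\sigma^*=e_{v_4}-e_{u_4}$, and $p(x(\sigma^*))\ne0$ by positivity. Hence its rank equals its rank on the hyperplane $p(x(\sigma))=0$. There it equals $ay$ and has rank at most 2, a contradiction. ∎

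*Proof of Proposition 4.* Fix $0<\eta<1$ and put $m=4k$. Let $\mathcal G$ be a random graph on the cuts, without loops and with edge probability $\eta$. By Hoeffding's inequality and a union bound, for large $N$ we can choose $\mathcal G$ so that
$$\Big|\sum_{u\in S,\,v\in S'}(\mathbf 1_{\mathcal G}(u,v)-\eta)\Big|\le N^{7/4}\quad\text{for all sets of cuts }S,S'.\tag{3}$$
In particular, $\mathcal G$ has at most $\eta N^2$ edges.

Call $m$ pairs of cuts a *bundle* if any two cuts from different pairs are adjacent in $\mathcal G$. The pairs are then disjoint. We claim that, for large $N$, every set $F$ of at least $\eta N^2$ pairs contains a bundle.

This is the standard counting argument for quasi-random graphs (cf. [2]). The number of ordered bundles in $F$ is a sum over $2m$ cuts. Each summand is a product of $m$ factors $\mathbf 1[u_j<v_j,\ \{u_j,v_j\}\in F]$ and $2m(m-1)$ factors $\mathbf 1_{\mathcal G}$. Replace the latter by $\eta$ one at a time. Once all cuts but the two in the current factor are fixed, no other factor depends on both of them. By (3), each replacement changes the sum by at most $N^{7/4}(N+1)^{2m-2}$. The count is therefore at least $\eta^{2m(m-1)}|F|^m-o(N^{2m})>0$.

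Starting from all pairs of cuts, remove bundles until fewer than $\eta N^2$ pairs remain. Split each bundle into four groups of $k$ pairs. Our family consists of

- the intervals given by the edges of $\mathcal G$ and by the remaining pairs;
- for each group, the window whose endpoints are its $2k$ cuts.

It has at most $2\eta N^2+N(N+1)/(2k)$ windows.

Let an admissible $Q$ vanish on this family. By (2), its value on the window of a group is $\sum_j\pm Q(u_j,v_j)$, summed over that group. By Lemma 1, applied to the whole bundle, at most one term is nonzero. So all terms vanish. Thus $Q$ vanishes on every interval and is zero. Since $\eta$ was arbitrary, the proposition follows. ∎

### 7.4 Proof of Proposition 5

We balance covering numbers against small-ball probabilities, as in [12]. To treat all forms at once, we split their coefficients into a head and a diffuse tail and use compactness. A similar splitting appears in [1], where stability is proved for the population norm. Here we need the sharp number of samples. We will see that a tail of rank $d$ costs $dN$ dimensions, while each random window contributes an average small-ball exponent of at least $d\phi$.

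Constants may depend on $\phi$ and $\varepsilon$, but never on $N$. "With high probability" means with probability tending to 1 as $N\to\infty$.

**The windows.** Fix an integer $L\ge2/\varepsilon$ and assume for now that $N=LM$. Divide time into $M$ consecutive blocks of length $L$. We use three types of random vectors $x\in\{0,1\}^N$, each with independent and identically distributed blocks.

- In type 0, each block starts with a fair bit. Each following bit differs from its predecessor with probability $\phi$, independently. Every bit has mean $\theta_0=1/2$.
- In types 1 and 2, all bits are independent, with means $\theta_1=\phi/2$ and $\theta_2=\phi/4$ respectively.

Put $\rho_0=1/\phi+\varepsilon/4$ and $\rho_1=\rho_2=\varepsilon/4$. Draw $\lceil\rho_\tau N\rceil$ vectors of each type $\tau$, independently, and call them $x^1,\dots,x^n$. Each has at most $\phi N+M+1$ endpoints in expectation. Count all block boundaries as endpoints and apply Hoeffding's inequality to the blocks. This shows that, with high probability, every $x^i$ has at most $(\phi+\varepsilon)N$ endpoints.

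**Normalization.** Let $K$ be the covariance matrix of a block of type 0. It is positive definite, since every bit pattern has positive probability. For a matrix $V$ with $N$ columns, divided into blocks $V_1,\dots,V_M$, set
$$|V_j|_K^2=\operatorname{tr}(V_jKV_j^\top),\qquad\|V\|^2=|V\mathbf 1|^2+\sum_j|V_j|_K^2.$$
For single rows this is an inner product norm that dominates a constant multiple of $\|\cdot\|_2$. Orthogonality of rows refers to this inner product.

Call a $4\times N$ matrix $V$ with rows $a,y,z,p$ *normalized* if $p\ge0$ and
$$\|p\|=1,\qquad a,y\perp p,\qquad\|a\|=\|y\|,\qquad\|a\|^2+\|z\|=1.\tag{4}$$
Then $\|V\|\le2$. Index the coordinates of $\mathbb R^4$ by $a,y,z,p$, and put $q(h)=h_ah_y-h_ph_z$.

Every nonzero form $Q=ay-pz$ with $p\ge0$ and $p\ne0$ can be written as
$$Q(x)=\lambda\,q(Vx),\qquad V\text{ normalized},\quad\lambda>0,\quad\lambda\ge\|a^\perp\|\,\|y^\perp\|,\tag{5}$$
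where $\perp$ denotes the component orthogonal to $p$. Indeed, scale $p$ to norm 1 and write $Q=a^\perp y^\perp-pz'$. Rescale $a^\perp$ and $y^\perp$ to equal norms, keeping their product, or replace both by 0 if one is 0. Then factor out $\lambda=\|a^\perp\|\|y^\perp\|+\|z'\|$.

Our goal is to find $c_0>0$ such that, with high probability,
$$\sum_{i=1}^n|q(Vx^i)|\ge c_0N\quad\text{for all normalized }V.\tag{6}$$

**Profiles.** The *profile* of a normalized $V$ is $(s,\Sigma,B_1,B_2,\dots)$. Here $s=V\mathbf 1$ and $\Sigma=\sum_jV_jKV_j^\top$. The $B_j$ are the blocks of $V$ in order of decreasing $|\cdot|_K$, with ties broken by position, followed by zeros. Thus $|B_j|_K\le2/\sqrt j$. Let $\Omega$ be the closure of the set of all profiles, for all $M$, in the product topology. It is compact.

Each matrix
$$\Gamma_J=\Sigma-\sum_{j\le J}B_jKB_j^\top$$
is a continuous function on $\Omega$ and is positive semidefinite. Fix $\pi\in\Omega$. Its matrices $\Gamma_J$ decrease to a limit $\Gamma\succeq0$. Put $d=\operatorname{rank}\Gamma$.

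Let $\bar a,\bar y,\bar z,\bar p$ be the rows of $(s,B_1,B_2,\dots)$. They lie in the Hilbert space of sequences $(r_0,r_1,\dots)$ with squared norm $r_0^2+\sum_{j\ge1}|r_j|_K^2$. Their Gram matrix is $ss^\top+\Sigma-\Gamma$. By continuity, $ss^\top+\Sigma$ satisfies the relations that (4) imposes on a Gram matrix.

Positivity of $p$ enters now. For a normalized $V$, the norms $|\cdot|_K$ of the blocks of $p$ sum to at most $p(\mathcal T)\le1$. Hence $(\Gamma_J)_{pp}\le2/\sqrt J$, and this bound extends to $\Omega$. So the $p$-row of $\Gamma$ vanishes, and
$$d\le3,\qquad\|\bar p\|=1,\qquad\bar a,\bar y\perp\bar p.$$

Let $w_1,w_2,\dots\in\mathbb R^4$ be the columns of $B_1,B_2,\dots$. For an infinite random sequence $x$ of type $\tau$, define the *head*
$$H=\theta_\tau s+\sum_tw_t(x_t-\theta_\tau).$$
The series converges blockwise in $L^2$ and almost surely. The *tail* $G$ is an independent centered Gaussian vector with covariance $\Gamma$, so $G_p=0$.

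**Lemma 2.** *For type 0 we have $\mathbb P(H_p\ne0)\ge1/2$. If $\bar a\ne0$, then also*
$$\mathbb P(H_a\ne\lambda H_p)\ge\phi\ \text{ for every }\lambda\in\mathbb R,\qquad\mathbb P\big((H_a,H_p)\ne(0,0)\big)\ge2\phi.$$

*Proof.* The numbers $p_t=(w_t)_p$ are nonnegative and sum to at most $s_p$, as these are closed conditions. Thus $H_p=p_0+\sum_{t\ge1}p_tx_t$ with $p_0\ge0$, and not all coefficients vanish. This gives the first claim.

Next we adapt an argument of Odlyzko [10]. Let $f$ be an affine function of $x$ with a nonzero coefficient in some block. Reveal all other blocks. Then reveal this block from either end, stopping just before the last bit with a nonzero coefficient. The chain is reversible, so in both directions each value of that bit has conditional probability at least $\phi$. At most one value makes $f$ vanish. Hence the conditional probability of $f=0$ is at most $1-\phi$.

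If $\bar a\ne0$, then $\bar a$ and $\bar p$ are linearly independent. So $H_a-\lambda H_p$ is either a nonzero constant or a function of the kind just considered. This gives the second claim.

The third claim is trivial if $p_0>0$. Otherwise choose $t$ with $p_t>0$, so that $H_p=0$ forces $x_t=0$. If $H_a$ and $H_p$ both depend only on $x_t$, linear independence leaves them no common zero. If one of them depends on another bit, apply the argument above to it, choosing a direction in which $x_t$ is revealed before we stop. This gives
$$\mathbb P(H_a=H_p=0)\le\tfrac12(1-\phi)\le1-2\phi,$$
where we used $\phi\le1/3$. ∎

For $0<\delta\le1/2$ define
$$F_\delta(h)=\mathbb E\,e^{-|q(h+G)|/\delta},\qquad\Lambda(\delta)=\mathbb E\log\big(\delta+F_\delta(H)\big).$$

**Lemma 3.** *For every $\pi\in\Omega$ there is a type $\tau$, equal to 0 if $d\ge1$, such that*
$$\rho_\tau\liminf_{\delta\to0}\frac{\Lambda(\delta)}{\log\delta}>d.$$

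*Proof.* Let $\chi(h)=\liminf_{\delta\to0}\log(\delta+F_\delta(h))/\log\delta$, a number in $[0,1]$. These ratios are at least $-1$, so by Fatou's lemma the lower limit in the statement is at least $\mathbb E\chi(H)$. Since $\rho_0\phi>1$, for $d\ge1$ it suffices to show $\mathbb E\chi(H)\ge d\phi$.

A nondegenerate Gaussian variable $g$ has a bounded density. For fixed $\lambda\ne0$, a change of variables therefore gives, uniformly in $b$ and $b'$,
$$\mathbb Ee^{-|\lambda g+b|/\delta}=O(\delta),\qquad\mathbb Ee^{-|\lambda g^2+b'g+b|/\delta}=O(\sqrt\delta).\tag{7}$$

*Case 1: $G_a$ and $G_y$ are linearly independent.* Write $G_z$ as a linear combination of them plus an independent Gaussian $G'$, possibly zero. Given $G'$, we have $q(h+G)=(G_a+b_1)(G_y+b_2)+b_3$, where $b_1,b_2$ depend only on $h$. For fixed $h$, the joint density of the two factors is at most $Ce^{-c(u^2+v^2)}$. Integrating first in $v$ gives
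$$F_\delta(h)\le C'\int e^{-cu^2}\min\{1,\delta/|u|\}\,du=O(\delta\log(1/\delta)).$$
Thus $\chi=1\ge d\phi$ everywhere.

*Case 2: $G_a$ and $G_y$ are nonzero and proportional.* Write $G_z=\lambda G_a+G'$ with $G'$ independent of $G_a$. Conditioning on $G'$ and using the second bound in (7) gives $\chi\ge1/2$ everywhere. This suffices if $d=1$.

If $d=2$, then $G'\ne0$. Conditioning on $G_a$ and using the first bound gives $\chi(h)=1$ whenever $h_p\ne0$. By Lemma 2, $\mathbb E\chi(H)\ge3/4\ge2\phi$.

*Case 3: $d\ge1$ and one of $G_a,G_y$ is zero.* By symmetry, let $G_a=0$. Then
$$q(h+G)=q(h)+h_aG_y-h_pG_z,$$
so $\chi(h)=1$ whenever $h_aG_y-h_pG_z$ has positive variance. If $G_y=0$, then $d=1$ and this happens when $h_p\ne0$.

If $G_y\ne0$, then (4) gives $\|\bar a\|^2\ge\Gamma_{yy}>0$. For $d=1$ we have $G_z=\lambda G_y$, and the variance is positive when $h_a\ne\lambda h_p$. For $d=2$ it is positive when $(h_a,h_p)\ne(0,0)$. In all three situations Lemma 2 gives $\mathbb E\chi(H)\ge d\phi$.

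*Case 4: $d=0$.* Now $G=0$, and $\chi(h)=1$ whenever $q(h)\ne0$. It suffices to show that $q(H)$ cannot vanish almost surely for both types 1 and 2. Suppose it does, and let $\tilde q$ be the symmetric bilinear form of $q$.

Flipping finitely many bits preserves null sets. Taking the second difference in $x_t$ and $x_{t'}$ gives $\tilde q(w_t,w_{t'})=0$ for $t\ne t'$. The first difference in $x_t$ then gives
$$2\theta\,\tilde q(s,w_t)+(1-2\theta)\,q(w_t)=0\qquad\text{for }\theta=\theta_1,\theta_2.$$
As $\theta_1\ne\theta_2$, both $\tilde q(s,w_t)$ and $q(w_t)$ vanish. Then $q(H)=\theta^2q(s)$, so $q(s)=0$ too.

Thus $q$ vanishes on the span of $s,w_1,w_2,\dots$. For any $r$ in the Hilbert space, the vector of inner products of $r$ with $\bar a,\bar y,\bar z,\bar p$ lies in this span. Hence
$$\langle\bar a,r\rangle\langle\bar y,r\rangle=\langle\bar p,r\rangle\langle\bar z,r\rangle\qquad\text{for all }r.$$
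Since $\Gamma=0$, these four vectors satisfy (4). Restricting to $r\perp\bar p$ shows that $\bar a$ or $\bar y$ is zero, and hence both are. It follows that $\bar z=0$, contradicting $\|\bar a\|^2+\|\bar z\|=1$. ∎

We now transfer this estimate from the limit to finite $N$.

**Lemma 4.** *Every $\pi\in\Omega$ has a neighborhood $U$ and a number $\delta>0$ such that, with high probability, every normalized $V$ with profile in $U$ satisfies $\sum_i|q(Vx^i)|>\delta N$.*

*Proof.* An $n\times M$ matrix with independent centered entries bounded by 1 has operator norm at most $C(\sqrt n+\sqrt M+t)$ with probability at least $1-2e^{-t^2}$ [13, Theorem 4.4.5]. The matrix with rows $x^i-\mathbb Ex^i$ splits into $L$ such matrices, according to the column index modulo $L$. Hence there is a constant $C_0$ such that, with high probability,
$$\sum_i|Vx^i|^2\le C_0N\|V\|^2\quad\text{for all }4\times N\text{ matrices }V.\tag{8}$$
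Take $\tau$ from Lemma 3, and fix $\delta$ so small that
$$8C_0+1+\rho_\tau(\Lambda(\delta)+1)+d\log(5/\delta)<0.\tag{9}$$

*Step 1: small balls near $\pi$.* For $x$ of type $\tau$, let $\omega$ be its restriction to the $J$ largest blocks of $V$. Put
$$\Lambda_J(V)=\mathbb E\log\Big(\delta+\mathbb E\big[e^{-|q(Vx)|/\delta}\,\big|\,\omega\big]\Big).$$
We claim that, for some $J$ and some neighborhood $U$ of $\pi$, every normalized $V$ with profile in $U$ has $\Lambda_J(V)\le\Lambda(\delta)+1$.

Otherwise, for each $J$ choose a counterexample $V^J$ whose values of $s$, $(B_1,\dots,B_J)$, and $\Gamma_J$ are within Euclidean distance $1/J$ of those of $\pi$. Since the blocks of $x$ are i.i.d., we may assume that the blocks of $V^J$ are sorted. Write $V^Jx=H^J+G^J$, where $G^J$ is the centered contribution of the blocks after the first $J$. Then $H^J\to H$ in $L^2$.

The vector $G^J$ is independent of the first $J$ blocks. It is a sum of independent centered vectors of size $O(J^{-1/2})$. For type 0 its covariance tends to $\Gamma$, so the Lindeberg central limit theorem gives $G^J\Rightarrow G$. For the other types we have $\Gamma=0$, and $\mathbb E|G^J|^2=O(\operatorname{tr}\Gamma_J+1/J)\to0$ gives the same conclusion.

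Hence $\mathbb Ee^{-|q(h_J+G^J)|/\delta}\to F_\delta(h)$ whenever $h_J\to h$. Bounded convergence gives $\Lambda_J(V^J)\to\Lambda(\delta)$, a contradiction.

*Step 2: a net.* Let $\Pi$ be the orthogonal projection of $\mathbb R^4$ onto $\ker\Gamma$. Choose $J'$ with $\operatorname{tr}(\Pi\Gamma_{J'})<\delta^2$ at $\pi$, and shrink $U$ so that this holds throughout $U$. Let $\mathcal S$ be the set of normalized $4\times N$ matrices with profile in $U$.

Identify $V$ isometrically with $(V\mathbf 1,V_1,\dots,V_M)$. For $V\in\mathcal S$, project all columns outside its $J'$ largest blocks onto the range of $\Gamma$, keeping the entry $V\mathbf 1$. This orthogonal projection moves the point by less than $\delta$. The image lies in the ball of radius 2 in one of at most $M^{J'}$ subspaces, each of dimension at most $dN+4LJ'+4$.

A ball of radius 2 in dimension $D$ is covered by $(5/\delta)^D$ balls of radius $\delta$. Double these radii, and choose a point of $\mathcal S$ in each ball that meets $\mathcal S$. We obtain a deterministic $4\delta$-net of $\mathcal S$, contained in $\mathcal S$, of size at most $(5/\delta)^{dN}e^{o(N)}$.

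*Step 3: the union bound.* Call a set of $J$ blocks *typical* if, among the windows of type $\tau$, each bit pattern on these blocks has relative frequency within $N^{-1/4}$ of its probability. By Hoeffding's inequality and a union bound over at most $M^J2^{JL}$ choices, all such sets are typical with high probability.

Fix a net point $V'$. Condition on the restrictions $\omega^i$ of the windows of type $\tau$ to its $J$ largest blocks, and suppose these blocks are typical. The windows remain independent. Since the logarithm defining $\Lambda_J$ is bounded in terms of $\delta$ alone, Step 1 gives
$$\prod_{i\text{ of type }\tau}\mathbb E\big[e^{-|q(V'x^i)|/\delta}\,\big|\,\omega^i\big]\le\exp\big(\rho_\tau N(\Lambda(\delta)+1)+o(N)\big),$$
uniformly in $V'$. By Markov's inequality, the event
$$\sum_i|q(V'x^i)|\le(8C_0+1)\delta N\tag{10}$$
has conditional probability at most $e^{(8C_0+1)N}$ times this bound. By (9) and Step 2, the sum of these bounds over the net tends to zero. So, with high probability, no net point satisfies (10).

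Finally, $|q(h)-q(h')|\le\frac12|h-h'|\,|h+h'|$. If $V\in\mathcal S$ and $V'$ is a net point within $4\delta$ of it, then (8) and Cauchy–Schwarz give
$$\sum_i|q(Vx^i)-q(V'x^i)|\le\tfrac12C_0N\|V-V'\|\,\|V+V'\|\le8C_0\delta N.$$
Since (10) fails for $V'$, the lemma follows. ∎

*Proof of Proposition 5.* Finitely many of the neighborhoods from Lemma 4 cover $\Omega$. This proves (6), with $c_0$ the least of their values of $\delta$. By (5), no nonzero form $ay-pz$ with $p\ge0$ and $p\ne0$ vanishes on all the $x^i$.

For general $N$, round up to a multiple of $L$, extend $a,y,z,p$ by zeros, and intersect the windows with $\mathcal T$. Discard empty windows, on which every form vanishes. For large $N$ the resulting family has property 1, and it is identifying by Proposition 1.

For property 2 take $p=P_T$, $y=P'_T$, $a_t=p_t\mathcal D_t(A)$, and $z_t=y_t\mathcal D'_t(A)$. Then
$$|Q(W)|=p(W)\,y(W)\,|\mathcal D_W(A)-\mathcal D'_W(A)|\le|\mathcal D_W(A)-\mathcal D'_W(A)|.$$
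By (5) and (6), the left side of property 2 is at least $c_0\|a^\perp\|\|y^\perp\|$. This also holds if $Q=0$, since then $a^\perp=0$ or $y^\perp=0$.

If $r(\mathcal T)=0$ and $r=r^\perp+\mu p$, then $|\mu|=|r^\perp(\mathcal T)|\le\|r^\perp\|$. As $\|p\|_2\le1$, we get $\|r\|_2\le C\|r^\perp\|$. Applying this to $r=a-a(\mathcal T)p$ and to $r=y-p$ gives $\Delta_A\le C\|a^\perp\|$ and $\|P_T-P'_T\|_2\le C\|y^\perp\|$. ∎

### 7.5 Proof of Theorem 1

The lower bound combines Propositions 2 and 3. If the upper bound failed, it would fail along a sequence of pairs $(N,k)$ with $N\to\infty$. After passing to a subsequence, one of the following cases applies.

*Case 1: $k$ is constant.* This is Proposition 4.

*Case 2: $k/N\to\kappa\in(0,\infty]$.* For any $\phi<\min\{2\kappa,1/3\}$ and all sufficiently small $\varepsilon$, the windows of Proposition 5 eventually have at most $k$ intervals. Hence $\limsup n_k(N)/N\le\max\{3,1/(2\kappa)\}$, as required.

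*Case 3: $k\to\infty$ and $k/N\to0$.* Suppose that $r$ sets of $6k+1$ cuts together cover every pair of cuts. In each set, treat the $6k$ intervals between consecutive cuts as time points, and place on them an identifying family of size $n_k(6k)$. Its windows are unions of at most $k$ intervals of $\mathcal T$.

An admissible form restricts to an admissible form on each of these coarser time domains. If it vanishes on all the chosen windows, all these restrictions are zero. It then vanishes on every interval, and so it is zero by (2). Therefore
$$n_k(N)\le r\,n_k(6k)\le(18+o(1))\,rk,$$
where the last step uses Case 2.

To bound $r$, fix an integer $b\ge3$. Partition the cuts into $g=(1+o(1))\,bN/(6k)$ groups of size at most $\lfloor(6k+1)/b\rfloor$. For fixed $b$ and $g\to\infty$, the pairs of a $g$-element set can be covered by $(1+o(1))\binom g2/\binom b2$ subsets of size $b$ [11]. Take the corresponding unions of groups and enlarge each to $6k+1$ cuts. This gives
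$$r\le(1+o(1))\frac b{b-1}\Big(\frac N{6k}\Big)^2,\qquad\text{so}\qquad n_k(N)\le(1+o(1))\frac b{b-1}\cdot\frac{N^2}{2k}.$$
Since $b$ is arbitrary, the upper bound holds in this case too. ∎
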